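# Cooperative Stochastic Bandits with Constrained Feedback and Self-Interested Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a cooperative bandit with constrained feedback, an agent may pull any arm but observes only its local arms. Its knowledge of every other arm comes from agents who hold that arm and may profit from its use. We determine, for every access structure, how well such a system can learn without payments or verification. The smallest simultaneous bound on regret and on the ex post gain from misreporting is $\Theta(T)$, $\tilde\Theta(T^{3/4})$, $\tilde\Theta(T^{2/3})$ or $\tilde\Theta(\sqrt T)$. The last rate holds exactly when every three arms have a common observer. For gap-dependent guarantees we obtain an infinite hierarchy of trade-offs, tight up to logarithmic factors. In particular, unless some agent observes all arms, any algorithm that pulls each arm $O(\log T/\Delta_i^2)$ times with high probability lets one agent capture $\tilde\Omega(T)$ pulls.

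## 1 Introduction

In the `FC-CMA2B` model of Yang et al. [1], agents act at different rates and see rewards only on local subsets of the arms. An agent therefore cannot check what it is told about an external arm, even by pulling it. The analysis in [1] assumes accurate reports. Its Appendix A proposes, as an extension, agents who perturb what they share in order to attract others to their local arms. We study that extension, which arises in the applications that motivate the model.

**Routing.** Only the gateways that carry a path can measure its delay. The same gateways are paid for the traffic sent along it.

**Clinical referrals.** Only the clinics that offer a treatment see its outcomes. The same clinics receive the referrals.

Cross-checking exposes large lies. The difficulty lies in lies smaller than the sampling noise, which can still decide a close race and redirect most of the traffic.

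**Contributions.** Let $d$ be the size of the smallest set of arms that no single agent observes entirely. Our results are as follows.

1. We classify the minimax problem for all access structures into four rates (Theorem 1).
2. For $d\ge4$, we achieve regret $O(\sqrt{T\log T})$ while, with high probability, no lie changes the number of pulls of any arm external to the liar (Theorem 5).
3. With at most $A/\Delta_i^2$ pulls of each arm $i$, we show that the optimal manipulable fraction of traffic is $\tilde\Theta(A^{-(d-1)/2})$, over the range of $A$ given in Section 5 (Theorems 3 and 4).

## 2 Literature Review

Truthful bandit auctions [2, 3] use payments to elicit values, and the learner sees the clicks. Strategic arms [4, 5] withhold part of their reward, but the learner sees what it receives. Strategic forecasters [6] are scored against observed outcomes, and [7] studies incentives to explore. Our setting differs from all of these because the feedback itself is unverifiable and there are no payments.

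The closest work is on impartial mechanisms, where an agent cannot influence its own share [8, 9]. De Clippel, Moulin and Tideman [8] show that exact, impartial and consensual division is possible with four agents but not three. This is a noiseless relative of our threshold $d\ge4$. Bloch and Olckers [10] characterize the networks on which a ranking can be elicited from noiseless local comparisons. Cheap talk with several senders is studied in [11], and with noisy senders in [12]. In contrast, our agents obtain accuracy only by pulling arms, and those pulls are the resource they compete for.

We borrow the use of disinterested judges from this literature. We also use perturbed leaders [13], successive elimination [14], and first-order bias correction as in [15]. Lemma 4 is in the spirit of Sperner's lemma.

## 3 Model and Summary of Notations

There are $K\ge2$ Bernoulli arms with means $\mu(i)$ and gaps $\Delta_i$, and $M$ agents. Agent $j$ pulls an arm in slots $\omega_j,2\omega_j,\ldots\le T$. It observes the reward only if the arm lies in its local set $\mathcal K_j$. Every arm has at least one observer.

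On its $s$-th pull of a local arm $i$, agent $j$ sees $X_{j,i,s}$ and broadcasts a report $Y_{j,i,s}\in\{0,1\}$. All rewards are independent. An algorithm knows $T$, the rates and the local sets, and assigns pulls using past reports and a random seed. Pulls are public and binding, so only reports are strategic.

Let $n(Y)$ be the vector of total pull counts under the report table $Y$. The regret under honest reporting is
$$R_T=\sup_\mu\ \mathbb E\sum_i\Delta_i\,n_i(X).$$

Agent $j$ earns $u\cdot n$ for a private *stake* $u\in[0,1]^K$ with $u_i=1$ on $\mathcal K_j$. The *traffic stake* is the indicator vector of $\mathcal K_j$. Other stakes allow side interests in external arms. The *manipulation gain* is
$$G_T=\sup_{\mu,j,u}\ \mathbb E\max_{Y_j}\big[u\cdot n(Y_j,X_{-j})-u\cdot n(X)\big].$$
The maximum is inside the expectation, so $G_T$ bounds the gain from any adaptive lie, whatever the liar knows. This is approximate ex post incentive compatibility. The total number of pulls is fixed, so the bracket equals
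$$\sum_{c\notin\mathcal K_j}(1-u_c)\big(n_c(X)-n_c(Y_j,X_{-j})\big).\tag{1}$$

A set of arms is *covered* if it lies in some $\mathcal K_j$. Let $d\ge2$ be the smallest size of an uncovered set, with $d=\infty$ if there is none. When $d<\infty$, an arm $i$ together with one external arm of each of its observers is uncovered. Hence its set of observers $\mathcal A_i$ satisfies
$$|\mathcal A_i|\ge d-1.\tag{2}$$
The system has a *monopoly* if $d<\infty$ and some arm has only one observer. This forces $d=2$.

An algorithm is *$A$-efficient* if, for every $\mu$, with probability at least $1-1/T$ we have $n_i(X)\le A/\Delta_i^2$ for all suboptimal $i$. Elimination algorithms such as `AAE-LCB` [1] give guarantees of this form with $A=O(\log T)$.

Throughout, the system is fixed and $T$ is sufficiently large. Constants $C$ and asymptotic notation may depend on the system, but not on $T$, $A$ or $\mu$. A tilde hides powers of $\log T$.

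Table 1: Summary of notations

| Notation | Description |
|---|---|
| $\mathcal K_j$, $\mathcal A_i$ | Local arms of agent $j$; observers of arm $i$ |
| $N$ | Total number of pulls, $\sum_j\lfloor T/\omega_j\rfloor=\Theta(T)$ |
| $\omega$ | Largest decision gap, $\max_j\omega_j$ |
| $d$ | Smallest size of an uncovered set |
| $j(S)$ | The *judge* of a covered set $S$: a fixed agent observing all of $S$ |
| $\varepsilon_k$ | Scale of level $k\ge0$, equal to $2^{-k}/4$ |
| $e_i$ | The $i$-th unit vector |

## 4 Algorithms

Both algorithms are deterministic functions of the reports, so each agent can run its own copy. They share two ingredients.

**Clipped estimates.** Level $k$ has a radius $\eta_k$, a sample size $s_k=\lceil\log(2MKT)/\eta_k^2\rceil$, and a set $\mathcal C_k$ of *available* arms. For $i\in\mathcal C_k$, an observer's *raw mean* is the average of its first $s_k$ reports on $i$. The *center* $m_k(i)$ is the $\lceil|\mathcal A_i|/2\rceil$-th smallest raw mean. The *estimate* $r_k(j,i)$ is the raw mean of $j$ clipped to $[m_k(i)-2\eta_k,\ m_k(i)+2\eta_k]$.

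**Perturbation.** Let $\xi_i=U_i+6\cdot\mathbf 1\{i=J\}$. Here $J$ is a uniformly random arm, the $U_i$ have a fixed smooth density supported on $[0,1]$, and all these variables are independent.

### 4.1 The `JUDGE` Algorithm

Fix $\delta\in(0,1/(16d)]$ and set $\eta_k=\delta\varepsilon_k$. Phase $k\ge0$ lasts $\omega Ks_{k+1}$ slots, or until slot $T$. Each agent divides its pulls in the phase according to a distribution $x^k$, rounding each share up or down.

The distribution $x^0$ is uniform, and $\mathcal C_{k+1}=\{i:x_i^k\ge1/K\}$. A completed phase thus supplies the samples needed at the next level.

For $k\ge1$, let $x^k$ be the law over $\xi$ of the following winner, with ties broken by fixed orders.

1. The *leader* maximizes the *perturbed center* $m_k(i)+\varepsilon_k\xi_i$ over $\mathcal C_k$.
2. Observer $j$ gives arm $i$ the *score* $r_k(j,i)+\varepsilon_k\xi_i$.
3. A set $S\subseteq\mathcal C_k$ is *contested* if it contains the leader, $|S|\le d-1$, and the scores of $j(S)$ on $S$ differ by at most $16|S|\eta_k$.
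4. Select a largest contested set. The winner is the arm in it that its judge scores highest.

### 4.2 The `FLOW` Algorithm

Suppose $4\le d<\infty$. This algorithm starts from equal quotas and transfers pulls between pairs of arms. Each transfer is computed from agents who observe both arms.

Fix a small constant $\gamma\le1/12$. For $0\le k\le\bar k$, put
$$\lambda_k=\frac{2^k}{2^{\bar k+1}-1},\qquad\Lambda_k=\sum_{l>k}\lambda_l,\qquad\eta_k=\gamma\sqrt{\lambda_k}\,\varepsilon_k,$$
where $\bar k$ is the largest integer for which $\lambda_0\ge\gamma^{-2}\sqrt{\log(2MKT)/N}$. Then
$$\lambda_k\varepsilon_k=\lambda_0/4,\qquad s_k\le32\gamma^2N\lambda_k,\qquad\lambda_0\le3\gamma^{-2}\sqrt{\log(2MKT)/N}.\tag{3}$$

**Stage 1.** Initially all arms are available. For $k=0,\ldots,\bar k$, every agent cycles through $\mathcal C_k$ for $\omega Ks_k$ slots. The set $\mathcal C_{k+1}$ keeps the arms whose center is within $5\varepsilon_k$ of the largest center. Estimates of unavailable arms are set to $-1$. By (3), this stage fits in the horizon when $\gamma$ is small.

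**Transfers.** For $k\ge1$ and $z\in\mathbb R^K$, let $p^k(z)$ be the law of $\arg\max_i(z_i+\varepsilon_k\xi_i)$. Let $p^0$ be uniform. Define
$$\alpha^k_{ab}=-(\partial_bp^k_a)(e_a-e_b),\qquad f^k_{ab}=p_a^{k+1}p_b^k-p_b^{k+1}p_a^k,$$
$$\psi^k_{abc}=\sum_{\rm cyc}\big(\alpha^k_{ab}\,p_c^{k+1}-\alpha_{ab}^{k+1}p_c^k\big),$$
where the sum is over the three cyclic shifts of $(a,b,c)$. The vectors $\alpha_{ab}^k$ and $\psi^k_{abc}$ are supported on the coordinates in their subscripts.

Write $r_k^S$ for the vector of level-$k$ estimates of $j(S)$ on $S$. For $a\ne b$ and $k<\bar k$, define $z$ by $z_c=r_k(j(\{a,b,c\}),c)$ for every arm $c$, and put
$$\phi^k_{ab}=f^k_{ab}(z)+\alpha^{k+1}_{ab}(z)\cdot(r^{ab}_{k+1}-z)+\sum_{c\ne a,b}\psi^k_{abc}(z)\cdot(r_k^{abc}-z).\tag{4}$$

**Stage 2.** Fix integers $Q_a^0\in\{\lfloor N/K\rfloor,\lceil N/K\rceil\}$ summing to $N$. The quota of arm $a$ is
$$Q_a=Q_a^0+\sum_{b\ne a}\operatorname{trunc}\Big(N\sum_{k<\bar k}\Lambda_k\phi^k_{ab}\Big),$$
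where trunc rounds toward zero. The transfers are antisymmetric (Section 6.7), so the quotas sum to $N$. If no arm exceeded its quota in Stage 1, the remaining pulls fill the quotas exactly. Otherwise they are assigned arbitrarily.

## 5 Main Results

**Theorem 1 (Classification of Access Structures)** *The infimum over algorithms of $\max\{R_T,G_T\}$ is as follows.*

| Access structure | Optimal rate |
|---|---|
| Monopoly | $\Theta(T)$ |
| No monopoly, but some pair is uncovered ($d=2$) | $\tilde\Theta(T^{3/4})$ |
| All pairs are covered, but some triple is not ($d=3$) | $\tilde\Theta(T^{2/3})$ |
| All sets of at most three arms are covered ($d\ge4$) | $\tilde\Theta(\sqrt T)$ |

**Theorem 2 (Minimax Lower Bounds)** *Under a monopoly, $G_T+4R_T\ge N$. If $d\in\{2,3\}$, $R_T\le R$, $G_T\le G$ and $\sqrt T\le R\le G$, then*
$$G\,R^{d-1}=\Omega\big(T^{(d+1)/2}(\log T)^{-(d-1)/2}\big).$$

**Theorem 3 (Gap-Dependent Lower Bound)** *If $d<\infty$ and $A\ge1$, every $A$-efficient algorithm satisfies*
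$$G_T+A=\Omega\big(T\,(A\log^3T)^{-(d-1)/2}\big),$$
*even if only traffic stakes are allowed.*

**Theorem 4 (Guarantee of `JUDGE`)** *Suppose $d<\infty$ and there is no monopoly. For every $A\ge C\log T$, `JUDGE` with a suitable $\delta$ is $A$-efficient and satisfies*
$$G_T=O\big(T(\log T/A)^{(d-1)/2}+\log T\big).$$
*If $d=\infty$, there is an $O(\log T)$-efficient algorithm with $G_T=0$.*

**Theorem 5 (Guarantee of `FLOW`)** *If $4\le d<\infty$, `FLOW` has $R_T=O(\sqrt{T\log T})$. With probability at least $1-1/T$, no agent can change the pull count of any of its external arms by any unilateral lie. In particular, $G_T\le M$.*

Theorems 3 and 4 match up to logarithmic factors for $C\log T\le A\le T^{2/(d+1)}/\operatorname{polylog}T$. Thus every increase in $d$ improves the gap-dependent trade-off, although the minimax rate stops improving at $d=4$. Every finite $d\ge 2$ occurs without a monopoly: take $d$ arms and give each set of $d-1$ arms to two agents.

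## 6 Proofs and Analysis

### 6.1 Analysis of Clipped Estimates

Let $\mathcal E$ be the event that, for all $j$, $i\in\mathcal K_j$ and $s\le T$, the average of $X_{j,i,1},\ldots,X_{j,i,s}$ is within $\sqrt{\log(2MKT)/s}$ of $\mu(i)$. Hoeffding's inequality gives $\Pr(\mathcal E)\ge1-1/T$.

**Lemma 1** *Suppose $\mathcal E$ holds, at most one agent lies, and $i\in\mathcal C_k$.*

*(a) If all observers of $i$ are honest, or $|\mathcal A_i|\ge3$, then $|m_k(i)-\mu(i)|\le\eta_k$. Honest estimates equal their raw means, and all estimates are within $3\eta_k$ of $\mu(i)$.*

*(b) If $|\mathcal A_i|=2$, then $m_k(i)\le\mu(i)+\eta_k$. All estimates are at most $\mu(i)+3\eta_k$, and clipping does not raise an honest raw mean.*

*Proof.* Honest raw means lie within $\eta_k$ of $\mu(i)$. In (a), the center lies between the smallest and largest of them. In (b), it is at most each of them. The remaining claims follow from the clipping radius $2\eta_k$. ∎

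### 6.2 Analysis of Undetectable Biases

**Lemma 2** *Let $\mathbb P$ and $\mathbb Q$ be product Bernoulli laws with means $p_s,q_s\in[1/4,3/4]$, and suppose $V=\sum_s(p_s-q_s)^2\le1/(57\log T)$. If $F\in[0,N]$ depends on these variables and an independent seed, then $\mathbb E_{\mathbb Q}F\le e\,\mathbb E_{\mathbb P}F+N/T$.*

*Proof.* Under $\mathbb Q$, the log-likelihood ratio has mean at most $16V/3\le1/2$. Its $s$-th summand has range at most $16|p_s-q_s|/3$. By Hoeffding's inequality, it exceeds $1$ with probability at most $e^{-1/(57V)}\le1/T$. Split the expectation on this event. ∎

A *profile* $\nu=(\nu_{j,i})$ has entries in $[1/4,3/4]$. Let $\bar n(\nu)$ be the expected count vector when all reports are independent, with those of $j$ on $i$ having mean $\nu_{j,i}$.

A run *respects caps* $(\ell_i)$ if no agent observes any arm $i$ more than $\ell_i$ times. Given caps, call $\nu$ *close* to $\mu$ if all its entries satisfy
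$$|\nu_{j,i}-\mu(i)|\le h(\ell_i),\qquad\text{where } h(\ell)=(114MK\ell\log T)^{-1/2}.$$

**Lemma 3** *Suppose the honest run under $\mu\in[1/4,3/4]^K$ respects the caps with probability at least $1-1/T$. Let $\nu,\nu'$ be close to $\mu$ and differ only for agent $j$. Then:*

*(a) $|u\cdot\bar n(\nu)-u\cdot\bar n(\nu')|\le C(G_T+1)$ for every stake $u$ of $j$;*

*(b) $\bar n_i(\nu)\le e\,\mathbb E_\mu n_i+C$ for every arm $i$.*

*Proof.* Whether a run respects the caps, and its counts when it does, depend only on the seed and the table entries within the caps. Closeness lets us apply Lemma 2 to two such truncated tables at once. In particular, the caps fail with probability at most $(e+1)/T$ under either profile.

Draw $Y$ from $\nu$, and form $Y'$ by redrawing the table of $j$ from $\nu'$. Let
$$F=\big(u\cdot n(Y')-u\cdot n(Y)\big)_+\,\mathbf 1\{\text{both runs respect the caps}\}.$$
If all entries instead had means $\mu$, we would have $\mathbb EF\le G_T$. Lemma 2 therefore gives $u\cdot\bar n(\nu')-u\cdot\bar n(\nu)\le eG_T+C$. Exchanging the profiles proves (a). For (b), use $F=n_i(Y)\mathbf 1\{\text{the run respects the caps}\}$. ∎

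Given values $y_0,y_1,\ldots$ for an arm, its *staircase* starts with all observers at $y_0$. It moves them one at a time to $y_1$, then one at a time to $y_2$, and so on. Each step belongs to one observer. The *base* of a position is the last value on which all observers agreed. If the base is $y_s$, both that position and its successor use only $y_s$ and $y_{s+1}$.

### 6.3 A Proof for Theorem 2

**Case I: monopoly.** Let $j$ be the only observer of $a$, and choose $b\notin\mathcal K_j$. Set $\mu(b)=1/2$ and all other means to zero. Under honesty, $\mathcal K_j$ receives at most $2R_T$ pulls in expectation. By reporting only ones on $a$, agent $j$ reproduces the honest run for the instance with $\mu(a)$ raised to $1$. There $a$ receives at least $N-2R_T$ pulls in expectation. Hence $G_T\ge N-4R_T$.

For the other cases, put $w=8R/N$. We may assume $w\le1/4$, since otherwise $G\ge R=\Omega(T)$ and the claim is immediate.

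**Case II: an uncovered pair $\{a,b\}$.** Set $\mu(b)=1/2$, $\mu(a)=y\in[1/2-w,1/2+w]$, and all other means to $1/4$. By the regret bound, $F(y)=\mathbb En_a$ is at most $N/8$ at the left endpoint and at least $7N/8$ at the right endpoint. Also,
$$F'(y)=\sum_{j\in\mathcal A_a}\mathbb E[n_a\sigma_j],\qquad\sigma_j=\sum_{s\le T}\frac{X_{j,a,s}-y}{y(1-y)}.$$
We have $\mathbb E\sigma_j=0$, $|\sigma_j|\le4T$ and $\Pr(|\sigma_j|>6\sqrt{T\log T})\le2/T^2$. Thus every $Z\in[0,N]$ with $\mathbb EZ\le4G$ satisfies
$$|\mathbb E[Z\sigma_j]|\le CG\sqrt{T\log T}.\tag{5}$$

Fix $j\in\mathcal A_a$, and let $g(Y_j)$ be the expected number of pulls of $\mathcal K_j$ when $j$ reports the fixed table $Y_j$. The variable $Z_1=\max g-g(X_j)$ has mean at most $G$. Since $b\notin\mathcal K_j$, the variable $Z_2=\sum_{i\in\mathcal K_j\setminus\{a\}}n_i$ has mean at most $4R$. Moreover,
$$\mathbb E[n_a\sigma_j]=-\mathbb E[Z_1\sigma_j]-\mathbb E[Z_2\sigma_j].$$
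Applying (5) and integrating gives $3N/4\le CwG\sqrt{T\log T}$, as required.

**Case III: an uncovered triple $\{a,b,c\}$.** Set $\mu(c)=1/2$, and give the arms outside the triple mean $1/4$. Use caps $\ell_i=T$. For each of $a$ and $b$, take a staircase from $1/2-w$ to $1/2+w$ with increments at most $h(T)$ and at most $Cw/h(T)$ steps. Their product is a grid of profiles.

Consider a cell whose step for $a$ belongs to $j$ and whose step for $b$ belongs to $j'$. We claim that the mixed second difference of $\bar n_c$ on this cell is $O(G)$.

If $c$ is external to either agent, this follows from Lemma 3(a) with stake $\mathbf 1-e_c$. Otherwise $b\notin\mathcal K_j$ and $a\notin\mathcal K_{j'}$, because the triple is uncovered. The same argument then bounds the mixed differences of $\bar n_a$ and $\bar n_b$. The remaining arms have counts $O(R)$ by Lemma 3(b). Since all counts sum to $N$, the claim follows.

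The four corners of the grid are honest instances. At the corner where both means are low, $\bar n_c\ge7N/8$. At the other three, $\bar n_c\le N/8$. Summing the mixed differences over all cells gives $N/2\le CG\,(w/h(T))^2$. This completes the proof. ∎

### 6.4 A Determinant Lemma

Let $\Gamma=\prod_{i=1}^d\{0,\ldots,L_i\}$, where $1\le L_i\le L$. Let $\Gamma_0$ consist of the points with at least one zero coordinate. Label step $s$ of coordinate $i$ by a nonconstant vector $u^{i,s}\in\{0,1\}^d$.

**Lemma 4** *Suppose $x:\Gamma_0\to\mathbb R^d$ satisfies:*

*(a) $|\sum_ix_i(t)-1|\le\beta$ for all $t$;*

*(b) $|x_i(t)|\le\beta$ whenever $t_i=L_i$;*

*(c) $|u^{i,t_i}\cdot(x(t)-x(t-e_i))|\le\beta$ whenever both points lie in $\Gamma_0$.*

*Then $1\le C_dL^{d-1}\beta$, where $C_d$ depends only on $d$.*

*Proof.* Extend $x$ by zero to $\Gamma$. Introduce commuting symbols $E_{i,s}$, and interpret $\prod_iE_{i,t_i}$ as evaluation at $t$. A polynomial with one symbol from each coordinate in every monomial then defines a linear functional. Its *weight* is the sum of the absolute values of its coefficients.

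Put $z=(1,\ldots,1,1-d)$. Then $\mathbf 1\cdot z=0$, while $|u\cdot z|\ge1$ for every nonconstant $u\in\{0,1\}^d$. Define the $d\times d$ matrix
$$B_{im}=E_{i,L_i}\mathbf 1\{i=m\}-\sum_{s=1}^{L_i}(E_{i,s}-E_{i,s-1})\frac{z_i\,u_m^{i,s}}{u^{i,s}\cdot z}.$$
Row $i$ involves only coordinate $i$, and telescoping gives $(Bz)_i=z_iE_{i,0}$. Setting all symbols to $1$ turns $B$ into the identity. Hence $\det B$ maps the constant function $1$ to $1$.

Let $B^{(i)}$ be $B$ with row $i$ replaced by ones. Since $z_1=1$, replacing the first column of a matrix by that matrix times $z$ preserves the determinant. For $B$, the new column has entries $z_lE_{l,0}$. For $B^{(i)}$, it has the same entries except for a zero in row $i$. Every other entry has weight $O(L)$. Consequently:

- $\det B$ has weight $O(L^{d-1})$ and evaluates only points of $\Gamma_0$.
- $\det B^{(i)}$ acts on the coordinates other than $i$ and has weight $O(L^{d-2})$. Each of its monomials sets one of those coordinates to zero.

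The adjugate identity gives $\det B=\sum_i(\det B^{(i)})B_{im}$ for every $m$. Apply this to $x_m$ and sum over $m$:
$$(\det B)\Big[\sum_mx_m\Big]=\sum_i(\det B^{(i)})\Big[\sum_mB_{im}x_m\Big].$$
By (a), the left side is $1+O(L^{d-1}\beta)$. By (b) and (c), the function $\sum_mB_{im}x_m$ has absolute value at most $dL\beta$ whenever a coordinate other than $i$ is zero. The right side is therefore $O(L^{d-1}\beta)$. ∎

### 6.5 A Proof for Theorem 3

Let $S=\{1,\ldots,d\}$ be uncovered, and give all other arms mean $1/4$. For gap $\Delta$, use the cap $\ell(\Delta)=\min\{T,\lceil A/\Delta^2\rceil\}$, with $\ell(0)=T$. Define
$$g_0=0,\qquad g_{s+1}=\min\{1/4,\ g_s+h(\ell(g_s))\}.$$
The first step has size $\Omega((T\log T)^{-1/2})$. Each later untruncated step multiplies $g_s$ by $1+\Omega((A\log T)^{-1/2})$. Thus the sequence reaches $1/4$ within $O(\sqrt A\log^{3/2}T)$ steps.

Give each arm of $S$ the staircase with values $1/2-g_s$. This defines profiles $\nu(t)$ on a grid $\Gamma$ with $L=O(\sqrt A\log^{3/2}T)$.

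For $t\in\Gamma_0$, the base values form an instance whose best mean is $1/2$, so its gaps are the corresponding $g_s$. By $A$-efficiency, this instance satisfies the hypothesis of Lemma 3. The profile $\nu(t)$ and its successors in every coordinate are close to it.

Put $x_i(t)=\bar n_i(\nu(t))/N$ for $i\in S$. Label each step belonging to agent $j$ by the indicator of $\mathcal K_j\cap S$. This vector is nonconstant, because $j$ observes an arm of $S$ and $S$ is uncovered.

By Lemma 3(b), every arm of base gap $1/4$ has count $O(A)$. This includes the arms outside $S$ and the arms with $t_i=L_i$. Together with Lemma 3(a) for traffic stakes, this verifies all three hypotheses of Lemma 4 with $\beta=C(G_T+A)/N$. Hence $G_T+A=\Omega(N/L^{d-1})$. This completes the proof. ∎

### 6.6 A Proof for Theorem 4

Assume $\mathcal E$, and compare the honest run with a run in which agent $j$ lies. Both runs have the same phase boundaries. In the manipulated run, call an arm *fragile* if $j$ is one of exactly two observers. In the honest run no arm is fragile. Lemma 1(a) applies to all non-fragile arms, and Lemma 1(b) to the rest.

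Within phase $k\ge1$, drop the subscript $k$ and put
$$v_i=\mu(i)+\varepsilon\xi_i,\quad v^*=\max_iv_i,\quad H_s=\{i:v_i\ge v^*-(16s+10)\eta\},\quad H=H_{d-1}.$$
Since $16d\eta\le\varepsilon$ and $\xi_i\in[0,7]$, every arm of $H$ has gap at most $8\varepsilon$.

**(1) Every non-fragile arm with $\Delta_i\le8\varepsilon_k$ is available in phase $k$.** All arms are available in phase 1. Inductively, suppose $i$ is non-fragile and $\Delta_i\le8\varepsilon_{k+1}=4\varepsilon_k$. When $J=i$, the value $v_i$ exceeds all others by at least $\varepsilon$, so $i$ is the leader. Any observer of $i$ and another available arm scores them at least $\varepsilon-6\eta>16(d-1)\eta$ apart. Hence $i$ wins, and $x_i^k\ge1/K$.

**(2) Efficiency.** We use the following observation:
$$\text{if the leader's perturbed center is at least }v^*-5\eta,\text{ then every contested }S\text{ lies in }H_{|S|}.\tag{6}$$
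Indeed, the judge scores the leader at least $v^*-7\eta$, and so scores every member at least $v^*-(16|S|+7)\eta$. No score of $i$ exceeds $v_i+3\eta$.

In a run without fragile arms, the maximizer of $v$ is available, so (6) applies. The honest run therefore pulls $i$ only in phases with $\Delta_i\le8\varepsilon_k$. Summing the geometrically increasing phase lengths gives $n_i\le C\log T/(\delta^2\Delta_i^2)$. We choose $\delta=\sqrt{C\log T/A}$.

**(3) If $|H|\le d-1$ and the honest winner $c$ is external to $j$, then $c$ also wins in the manipulated run.**

*Case I: there are no fragile arms.* Let $S$ be the larger of the sets selected in the two runs, and put $s=|S|$. By (6), $S\subseteq H_s$.

Suppose $i\in H_s\setminus S$. The set $S\cup\{i\}\subseteq H$ is available and has at most $d-1$ members. Its judge's scores differ by at most $(16s+10)\eta+6\eta=16(s+1)\eta$. It is therefore contested, contradicting maximality.

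Thus $S=H_s$, and by (6) it contains the other run's leader and selected set. In particular $c\in S$, so $j(S)\ne j$. This judge's scores are the same in both runs. Hence both runs select $S$ and have the same winner.

*Case II: there is a fragile arm.* By (2), $d\le3$ and $|H|\le2$. In the honest run, the leader has value at least $v^*-2\eta$, and the selected judge scores $c$ at least as high as the leader. Hence $v_c\ge v^*-4\eta$.

The arm $c$ is not fragile. In the manipulated run it is therefore available, with perturbed center at least $v^*-5\eta$. By (6), the winner $b$ of that run lies in $H$.

Suppose $b\ne c$. Then $H=\{b,c\}$, $d=3$, and both arms are available in both runs. In either run, the winner is the arm that $j(H)$ ranks first. This holds by definition if $H$ is contested. Otherwise the leader wins. Its score is at least the other arm's score minus $4\eta$, and the two scores differ by more than $32\eta$, so its score is the higher one.

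Now $j(H)\ne j$. By Lemma 1, the lie leaves this judge's score of $c$ unchanged and cannot raise its score of $b$. It still ranks $c$ first, a contradiction.

**(4) Manipulation gain.** If $|H|\ge d$, some $d$ of the values $v_i$ lie within $16d\eta$ of each other. Given $J$, these values are independent with densities at most $C/\varepsilon$. Hence $\Pr_\xi(|H|\ge d)\le C\delta^{d-1}$.

By step (3), the external arms of $j$ lose at most this much probability in each phase. Rounding contributes $O(1)$ pulls in each of $O(\log T)$ phases, and the failure of $\mathcal E$ contributes at most $N/T$. Equation (1) gives the stated bound.

If $d=\infty$, read only the reports of one agent who observes all arms, and run `JUDGE` with $2$ in place of $d$ and $\delta=1/32$. Steps (1) and (2) apply to the honest run. That agent always earns $N$, and no other agent affects the outcome. This completes the proof. ∎

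### 6.7 A Proof for Theorem 5

**(1) Identities.** For $k\ge1$, $p^k$ is the gradient of the smooth function $z\mapsto\mathbb E\max_i(z_i+\varepsilon_k\xi_i)$, so its Jacobian is symmetric. The rows of the Jacobian sum to zero, because adding a constant to $z$ does not change $p^k$. Hence, for all $k\ge0$,
$$\alpha_{ab}^k=-\alpha_{ba}^k,\qquad\nabla p_a^k=\sum_b\alpha_{ab}^k.$$
It follows that $\psi_{abc}^k$ is alternating in its indices and that $\phi_{ab}^k=-\phi_{ba}^k$. Summing the definitions, with $\sum_cp_c^k=1$, gives
$$\sum_bf_{ab}^k=p_a^{k+1}-p_a^k,\qquad\nabla f_{ab}^k=\alpha_{ab}^{k+1}-\alpha_{ab}^k+\sum_{c\ne a,b}\psi_{abc}^k.\tag{7}$$

Derivatives of $p^k$ of order $r$ are $O(\varepsilon_k^{-r})$. For $k\ge1$, an arm $c$ with $z_c<\max z-7\varepsilon_k$ never wins. In that region $p_c^k$ and all $\alpha_{ca}^k$ vanish, and $p^k$ does not depend on $z_c$.

**(2) Elimination does not affect the transfers.** Assume $\mathcal E$ and at most one liar. By (2), Lemma 1(a) applies to every available arm. Induction shows that $\mathcal C_k$ contains every arm with $\Delta_i\le8\varepsilon_k$, and that every arm in $\mathcal C_{k+1}$ has $\Delta_i\le5\varepsilon_k+2\eta_k\le8\varepsilon_k$.

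Call $i$ *far at level $k$* if $\Delta_i>8\varepsilon_k$. No arm is far at level 0. We have $6\eta_k\le\varepsilon_{k+1}$. Therefore, in the vector $z$ of (4), an arm far at level $l\in\{k,k+1\}$ lies more than $7\varepsilon_l$ below the maximum. This remains true if its coordinate is replaced by its true mean.

By the last property in step (1), we may therefore replace, at every level, all estimates of far arms by their true means without changing any transfer. After this replacement, all level-$k$ estimates are within $3\eta_k$ of the truth. Those of honest agents no longer depend on the lie.

Every judge used in $\phi_{ab}^k$ observes $a$. Hence *$Q_a$ is unaffected by any agent to whom $a$ is external.*

**(3) First-order errors cancel.** For the analysis, put
$$P_a^k=p_a^k(\mu)+\sum_{b\ne a}\alpha_{ab}^k(\mu)\cdot(r_k^{ab}-\mu).$$
In (4) we may subtract $\alpha_{ab}^k(z)\cdot(r_k^{ab}-z)$, which is zero. Now expand at $\mu$. By (7), the terms linear in $z-\mu$ cancel, leaving
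$$\begin{aligned}\phi_{ab}^k={}&f_{ab}^k(\mu)+\alpha_{ab}^{k+1}(\mu)\cdot(r_{k+1}^{ab}-\mu)-\alpha_{ab}^k(\mu)\cdot(r_k^{ab}-\mu)\\&+\sum_{c\ne a,b}\psi_{abc}^k(\mu)\cdot(r_k^{abc}-\mu)+O(\eta_k^2/\varepsilon_k^2).\end{aligned}$$
Sum over $b$. The terms indexed by $(b,c)$ and $(c,b)$ cancel, because they have opposite signs and use the same judge. Thus
$$\sum_{b\ne a}\phi_{ab}^k=P_a^{k+1}-P_a^k+O(\gamma^2\lambda_k),\tag{8}$$
with a constant independent of $\gamma$. If $a$ is far at level $k$, then $P_a^k$, $P_a^{k+1}$ and all $\phi_{ab}^k$ vanish, so the error is zero.

**(4) The quotas are feasible.** Let $\kappa$ be the largest $k\le\bar k$ with $\Delta_a\le8\varepsilon_k$. Multiply (8) by $\Lambda_k$ and sum. Using $P_a^0=1/K$, $P_a^k=p_a^k(\mu)+O(\gamma)$ and $\sum_{k\le\kappa}\lambda_k\le2\lambda_\kappa$, we obtain
$$\frac{Q_a}{N}=\sum_{k\le\kappa}\lambda_kp_a^k(\mu)+O(\gamma\lambda_\kappa).$$
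The error term also absorbs the rounding error, which is at most $K/N$.

The main term lies between $\lambda_\kappa/(2K)$ and $2\lambda_\kappa$. For the lower bound when $\kappa\le1$, use $p_a^0=1/K$. Otherwise $\Delta_a\le4\varepsilon_{\kappa-1}$, and the event $J=a$ gives $p_a^{\kappa-1}(\mu)\ge1/K$. For small $\gamma$, therefore,
$$N\lambda_\kappa/(4K)\le Q_a\le3N\lambda_\kappa.$$

Stage 1 pulls $a$ only at levels up to $\kappa+1$. By (3), this uses $O(\gamma^2N\lambda_\kappa)$ pulls, which is below $Q_a$ for small $\gamma$. Hence $n_a=Q_a$ in the honest run and under every unilateral lie. Together with step (2), this proves the incentive claim.

Finally, $\Delta_aQ_a\le24N\lambda_\kappa\varepsilon_\kappa=6N\lambda_0$. Thus $R_T\le6KN\lambda_0+N/T=O(\sqrt{T\log T})$. This completes the proof. ∎

### 6.8 A Proof for Theorem 1

Theorem 2 gives the first three lower bounds, taking $R=G=\max\{R_T,G_T,\sqrt T\}$ for $d=2,3$. The bound $R_T=\Omega(\sqrt T)$ is the standard two-point bound, which holds even if the entire reward table is revealed in advance.

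The upper bound $O(T)$ is trivial. An $A$-efficient algorithm has $\Delta_in_i\le\sqrt{An_i}$ on its good event, so $R_T\le\sqrt{KAN}+N/T$. For $d=2,3$, Theorem 4 with $A=T^{1/d}$ makes both $R_T$ and $G_T$ at most $\tilde O(T^{1/2+1/(2d)})$. Theorem 5 covers $4\le d<\infty$, and Theorem 4 covers $d=\infty$. This completes the proof. ∎

## 7 Extension to Other Notions of Manipulation

**Liars without hindsight.** Cases I and II of Theorem 2 use only traffic stakes and lies that need no knowledge of other agents' rewards. The other lower bounds use hindsight only through Lemma 3(a).

That conclusion also holds without hindsight if honesty must be approximately optimal against arbitrary reporting by others. To see this, let the true means on $\mathcal K_j$ be $(\nu_{j,i})_i$, and let the others report coin flips according to $\nu$. Agent $j$ can then deviate to coin flips according to $\nu'$. Hence all our lower bounds also apply to approximate dominant-strategy truthfulness.

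**Unequal stakes on local arms.** Suppose stakes range over all of $[0,1]^K$ and every arm has at least three observers. The optimal rate is then $\tilde\Theta(T^{3/4})$ for every access structure. For the lower bound, apply Case II of Theorem 2 to any pair, with stake $e_a$ and $Z_2=0$. For the upper bound, run `JUDGE` with $2$ in place of $d$. By (6), the winner is unchanged whenever $|H|=1$. The faster rates of Theorem 1 thus rely on each agent being indifferent among its own arms.

We do not determine the optimal dependence on $K$ and the action rates. The minimax rate for $d=3$ also remains open under two weaker requirements: traffic stakes alone, and liars without hindsight facing exactly honest peers.

## References

[1] L. Yang, Y.-Z. J. Chen, S. Pasteris, M. Hajiesmaili, J. C. S. Lui, and D. Towsley. Cooperative stochastic bandits with asynchronous agents and constrained feedback. *NeurIPS*, 2021.

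[2] M. Babaioff, Y. Sharma, and A. Slivkins. Characterizing truthful multi-armed bandit mechanisms. *SIAM Journal on Computing*, 2014.

[3] N. Devanur and S. Kakade. The price of truthfulness for pay-per-click auctions. *EC*, 2009.

[4] M. Braverman, J. Mao, J. Schneider, and S. M. Weinberg. Multi-armed bandit problems with strategic arms. *COLT*, 2019.

[5] A. Ben Yahmed, C. Calauzènes, and V. Perchet. Strategic multi-armed bandit problems under debt-free reporting. arXiv:2501.16018.

[6] R. Freeman, D. Pennock, C. Podimata, and J. Wortman Vaughan. No-regret and incentive-compatible online learning. *ICML*, 2020.

[7] I. Barnea, O. Schlisselberg, and Y. Mansour. Collaborating in multi-armed bandits with strategic agents. arXiv:2605.13145.

[8] G. de Clippel, H. Moulin, and N. Tideman. Impartial division of a dollar. *Journal of Economic Theory*, 2008.

[9] R. Holzman and H. Moulin. Impartial nominations for a prize. *Econometrica*, 2013.

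[10] F. Bloch and M. Olckers. Friend-based ranking. *American Economic Journal: Microeconomics*, 2022.

[11] M. Battaglini. Multiple referrals and multidimensional cheap talk. *Econometrica*, 2002.

[12] A. Ambrus and S. E. Lu. Almost fully revealing cheap talk with imperfectly informed senders. *Games and Economic Behavior*, 2014.

[13] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 2005.

[14] E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.

[15] V. Chernozhukov, D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins. Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal*, 2018.
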